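# A Short Proof of the Convergence Rate of Projected Log-Linear Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Aghaei, de Andrade, Lin and Vaswani showed that projected policy gradient with log-linear policies has rate $\mathcal O(\sqrt{1/T+b})$, where $b$ is the average projection bias. Their proof imports a bound on the Hessian of the value function and a Łojasiewicz inequality. We give a short, self-contained proof with the same constants and a wider range of step sizes. It takes no derivative of the value function and has no remainder term. Cramer's rule gives an exact formula for the change in value under any change of logits, and along the gradient every term of this formula is nonnegative. The formula also yields a corrected form of their cube-root bound for stochastic gradients, and an example shows that a correction is needed.

## 1 Motivation

The projected policy gradient (PG) method of Aghaei et al. takes a gradient step in the space of all logits and then projects onto the span of the features. Their main result, Theorem 4.3 of their paper, bounds the suboptimality of the best iterate in terms of the value lost in the projections. The substantial step is to show that a gradient step gains enough value. For this they cite the smoothness lemma of Mei et al. [2020], which is proved by differentiating a matrix inverse twice and bounding the resulting terms.

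We replace that computation with an observation about signs. A gradient step raises the logits of actions with positive advantage and lowers those of actions with negative advantage, and both changes help. It remains to check that the step does not make any state much less likely to be visited. This holds because the occupancy of a state, suitably rescaled, is a ratio of two affine functions of each exponentiated logit.

The complete proof consists of the one-line identity (1), Lemma 4.1 and the proof of Theorem 4.2. It relies on no result from the policy gradient literature.

## 2 Problem Formulation

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a finite Markov decision process with $S=|\mathcal S|$ states, discount factor $\gamma\in[0,1)$ and an arbitrary initial distribution $\rho$. Rewards lie in $[0,1]$, which is the normalization behind the constants of Aghaei et al. We write $H=1/(1-\gamma)$ and $y^+=\max(y,0)$. Distributions are row vectors. Norms and positive parts of arrays in $\mathbb R^{\mathcal S\times\mathcal A}$ are entrywise.

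A policy $p$ has a state transition matrix $P_p$ and an expected reward vector $r_p$. Its occupancy measure, value function and objective are

$$
d^p=\rho(I-\gamma P_p)^{-1},\qquad V^p=(I-\gamma P_p)^{-1}r_p,\qquad J(p)=\rho V^p=d^pr_p .
$$

The measure $d^p=\sum_{k\ge0}\gamma^k\rho P_p^k$ has total mass $H$ and satisfies $d^p\ge\rho$. Let $Q^p(s,a)=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)V^p(s')\in[0,H]$ and $A^p(s,a)=Q^p(s,a)-V^p(s)$. For any policies $p$ and $q$,

$$
\sum_{s,a}d^q(s)\,q(a|s)\,A^p(s,a)=d^q\big[r_q-(I-\gamma P_q)V^p\big]=J(q)-J(p). \tag{1}
$$

This is the performance difference identity of Kakade and Langford [2002].

Logits $\pi\in\mathbb R^{\mathcal S\times\mathcal A}$ define the softmax policy $p^\pi(a|s)\propto e^{\pi(s,a)}$. We write $J(\pi)$, $d^\pi$, $A^\pi$ and so on for the quantities of $p^\pi$, and define

$$
g^\pi(s,a)=d^\pi(s)\,p^\pi(a|s)\,A^\pi(s,a).
$$

This is the gradient $\nabla J(\pi)$ [Sutton et al., 1999], as Lemma 4.1 will also show. Under $p^\pi(\cdot|s)$, the advantage is a centered variable with range at most $H$. Its standard deviation, and hence its mean absolute value, is at most $H/2$. Therefore

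$$
\sum_a g^\pi(s,a)=0\quad\text{for all }s,\qquad \|g^\pi\|_1\le H^2/2. \tag{2}
$$

Fix a deterministic optimal policy $s\mapsto a^*(s)$, with occupancy measure $d^*$ and objective $J^*$. For iterates $\pi_t$, put $g_t=g^{\pi_t}$ and

$$
\delta_t=J^*-J(\pi_t),\qquad \kappa_t=\min_s p^{\pi_t}(a^*(s)|s),\qquad \nu_t=\Big\|\frac{d^*}{d^{\pi_t}}\Big\|_\infty ,
$$

with the convention $0/0=0$. The coefficient $\nu_t$ is finite because a softmax policy plays every action. It is unchanged if the occupancy measures are normalized to have mass one.

## 3 Related Work

Table 1 compares ways of bounding the gain of one softmax gradient step.

**Table 1: Proofs of progress for one exact gradient step.**

| Work | Main tool | Second derivatives | Gives the bound of Aghaei et al. |
|---|---|---|---|
| Agarwal et al. [2021], Mei et al. [2020] | Hessian bound through $(I-\gamma P_p)^{-1}$ | yes | yes |
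| Yuan et al. [2022] | Hessian bound through trajectory likelihoods | yes | yes |
| Liu et al. [2024] | covariance identity and $d^p\ge\rho$ | no | no, constants depend on $\min_s\rho(s)$ |
| This paper | Cramer's rule | no | yes |

The first two routes combine the policy gradient theorem, a Hessian estimate and Taylor's theorem. The smoothness constant of Yuan et al. [2022] has order $H^2$, so step sizes of order $(1-\gamma)^2$ are already within reach of their method. Our contribution is the proof rather than the step size.

The closest work is Liu et al. [2024], who analyze tabular softmax PG for every constant step size without smoothness. We take from them the idea of proving improvement state by state and summing with (1). They bound occupancy measures from below by the initial distribution, which they require to have full support. The theorem of Aghaei et al. involves only $\nu_t$, which is finite even when $\|d^*/\rho\|_\infty$ is not. To obtain it, we compare the occupancy measures before and after the step.

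That comparison has well-known precedents. Müller and Montúfar [2022] use Cramer's rule to show that occupancy measures are rational functions of degree one in the policy at a single state, refining the line theorem of Dadashi et al. [2019]. O'Cinneide [1993] shows that small relative changes in transition probabilities cause small relative changes in stationary probabilities. Owen et al. [2020] derive related response bounds from the matrix-tree theorem. Equation (4) below is a discounted version of this principle. We are not aware of an earlier statement of the resulting identity (3), or of its use for convergence rates.

The last two steps of our proof are not new. Inequality (7) is the Łojasiewicz argument of Mei et al. [2020, Lemma 8], keeping only the positive part of the gradient. The final telescoping sum is that of Aghaei et al.

## 4 Main Results

### 4.1 Algorithms

Let $\Phi$ be a feature matrix of full column rank, with one row for each state-action pair. Starting from fixed logits $\pi_0$, projected PG with exact evaluation iterates

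$$
\pi_{t+1/2}=\pi_t+\eta\,g_t,\qquad \pi_{t+1}=\Phi(\Phi^\top\Phi)^{-1}\Phi^\top\pi_{t+1/2}.
$$

With inexact evaluation, the method samples $a_t(s)\sim p^{\pi_t}(\cdot|s)$ at every state and replaces $\eta g_t$ by $\eta_t\widehat g_t$, where

$$
\widehat g_t(s,a)=d^{\pi_t}(s)\,\big[\mathbf 1\{a=a_t(s)\}-p^{\pi_t}(a|s)\big]\,Q^{\pi_t}(s,a_t(s)).
$$

These are Algorithms 1 and 3 of Aghaei et al. As in their analysis, the projection enters only through bounds $b_t$ on its bias:

$$
|J(\pi_{t+1})-J(\pi_{t+1/2})|\le b_t .
$$

### 4.2 Convergence Rates

#### 4.2.1 Projected PG with Exact Evaluation

**Lemma 4.1** (Change of logits). *For all $\pi,h\in\mathbb R^{\mathcal S\times\mathcal A}$, there are numbers $\lambda_s\in[e^{-\|h\|_1},e^{\|h\|_1}]$ such that*

$$
J(\pi+h)-J(\pi)=\sum_{s,a}\lambda_s\,g^\pi(s,a)\,\big(e^{h(s,a)}-1\big). \tag{3}
$$

*Proof.* Put $w(s,a)=e^{\pi(s,a)}$, $Z_s=\sum_a w(s,a)$ and $x_s=d^\pi(s)/Z_s$, so that $d^\pi(s)p^\pi(a|s)=x_sw(s,a)$. Then $xM=\rho$, where $M=\operatorname{diag}(Z)(I-\gamma P_\pi)$ is invertible and has entries

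$$
M(s,s')=\sum_a w(s,a)\big[\mathbf 1\{s=s'\}-\gamma\mathcal P(s'|s,a)\big].
$$

Let a single weight $u=w(s_0,a_0)$ range over $(0,\infty)$, with the others fixed. It enters only one row of $M$, and does so affinely. By Cramer's rule, $x_s=N(u)/D(u)$, where $N$ and $D=\det M$ are affine in $u$. Since $D\ne0$ and $x_s\ge0$ for all $u>0$, neither $D$ nor $N$ changes sign on $(0,\infty)$. Each therefore has the form $\pm(\alpha+\beta u)$ with $\alpha,\beta\ge0$.

Replacing $u$ by $ue^y$ multiplies such a function by a factor between $1$ and $e^y$, so it multiplies $x_s$ by a factor in $[e^{-|y|},e^{|y|}]$. Moving from $\pi$ to $\pi+h$ one coordinate at a time thus multiplies $x_s$ by some $\lambda_s\in[e^{-\|h\|_1},e^{\|h\|_1}]$. Hence

$$
d^{\pi+h}(s)\,p^{\pi+h}(a|s)=\lambda_s\,d^\pi(s)\,p^\pi(a|s)\,e^{h(s,a)}. \tag{4}
$$

Substitute (4) into (1), and subtract $\sum_s\lambda_s\sum_a g^\pi(s,a)=0$. $\square$

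As $h\to0$, the right side of (3) is $\langle g^\pi,h\rangle+\mathcal O(\|h\|_1^2)$, which confirms that $g^\pi=\nabla J(\pi)$.

**Theorem 4.2** (Projected PG). *Let $0<\eta\le(1-\gamma)^2$ and $T\ge1$. The iterates of projected PG with exact evaluation satisfy*

$$
\min_{0\le t<T}\delta_t\le\sqrt{\frac{\delta_0+\sum_{t=0}^{T-1}b_t}{\frac{\eta\mu^2}{2}\,T}},
\qquad\text{where}\quad \mu=\min_{0\le t<T}\frac{\kappa_t}{\sqrt S\,\nu_t}. \tag{5}
$$

Theorem 4.3 of Aghaei et al. is the case $\eta=1/L$ with $L=8/(1-\gamma)^3$. They define $\mu$ as the infimum over all $t$, which can only increase the right side.

*Proof.* Apply Lemma 4.1 with $h=\eta g_t$. By (2), $\|h\|_1\le1/2$, so $\lambda_s\ge e^{-1/2}>1/2$. Since $y(e^{\eta y}-1)\ge\eta(y^+)^2$ for every real $y$,

$$
J(\pi_{t+1/2})-J(\pi_t)\ge\frac\eta2\,\|g_t^+\|_2^2. \tag{6}
$$

Next, $d^*(s)\le(\nu_t/\kappa_t)\,d^{\pi_t}(s)\,p^{\pi_t}(a^*(s)|s)$ by the definitions of $\nu_t$ and $\kappa_t$. Hence (1) and the Cauchy–Schwarz inequality give

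$$
\delta_t=\sum_s d^*(s)A^{\pi_t}(s,a^*(s))\le\frac{\nu_t}{\kappa_t}\sum_s g_t^+(s,a^*(s))\le\frac{\sqrt S\,\nu_t}{\kappa_t}\,\|g_t^+\|_2. \tag{7}
$$

The projection loses at most $b_t$, so (6) and (7) imply

$$
\frac{\eta\mu^2}{2}\,\delta_t^2\le\delta_t-\delta_{t+1}+b_t\qquad(0\le t<T).
$$

Summing over $t$ and using $\delta_T\ge0$ proves (5). $\square$

#### 4.2.2 Projected PG with Inexact Evaluation

For stochastic gradients, Aghaei et al. import a second curvature estimate, the non-uniform smoothness lemma of Mei et al. [2021]. Lemma 4.1 replaces this as well.

**Theorem 4.3** (Inexact projected PG). *Suppose that $\rho$ has full support, and let $K=\|(1-\gamma)d^*/\rho\|_\infty$. Fix any $C\ge5$ and use the step sizes $\eta_t=(1-\gamma)^4\|g_t\|_2/(4C)$. Then*

$$
\min_{0\le t<T}\mathbb E[\delta_t]\le\sqrt[3]{\frac{\delta_0+\sum_{t=0}^{T-1}\mathbb E[b_t]}{\frac{(1-\gamma)^7}{8C}\cdot K^{-3}\cdot\frac{c_T}{S\sqrt S}\cdot T}},
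\qquad c_T=\min_{0\le t<T}\big(\mathbb E[\kappa_t^{-3/2}]\big)^{-2}>0. \tag{8}
$$

*In particular, if $\kappa_t\ge\kappa>0$ almost surely for all $t$, then $c_T\ge\kappa^3$ for every $T$.*

Appendix A gives the proof. Theorem 4.4 of Aghaei et al. uses

$$
C=\Big[3+\frac{2(C_\infty-(1-\gamma))}{(1-\gamma)\gamma}\Big]\sqrt S,
$$

where $C_\infty\ge1$ is a mismatch coefficient. This value is at least $5$, so it is covered. Their theorem asserts (8) with a positive constant independent of $T$ in place of $c_T$. Appendix B shows that this assertion fails without a further hypothesis, such as the lower bound on $\kappa_t$ above. The issue does not affect their exact-gradient theorem.

## 5 Conclusion and Future Work

One identity, obtained from Cramer's rule, replaces the policy gradient theorem and both smoothness lemmas in the analysis of projected log-linear PG. It gives the exact-gradient theorem of Aghaei et al. at full strength and a corrected form of their stochastic theorem. We have not revisited their results on natural policy gradient, which do not use smoothness. Like the original bounds, ours are informative only while optimal actions keep enough probability. It would be useful to find conditions on the features under which the projection guarantees this.

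## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22(98):1–76, 2021.

M. Aghaei, A. de Andrade, Q. Lin, and S. Vaswani. On the convergence rates of log-linear policy gradient methods. Manuscript, Simon Fraser University.

R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, and M. G. Bellemare. The value function polytope in reinforcement learning. In *ICML*, 2019.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

J. Mei, B. Dai, C. Xiao, C. Szepesvári, and D. Schuurmans. Understanding the effect of stochasticity in policy optimization. In *NeurIPS*, 2021.

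J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *ICLR*, 2022. arXiv:2110.07409.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

J. A. Owen, T. R. Gingrich, and J. M. Horowitz. Universal thermodynamic bounds on nonequilibrium response with biochemical applications. *Physical Review X*, 10:011066, 2020.

R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In *NIPS*, 1999.

R. Yuan, R. M. Gower, and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. In *AISTATS*, 2022. arXiv:2107.11433.

## A Proof of Theorem 4.3

*Proof.* Let $\mathbb E_t$ denote expectation conditional on the history up to $\pi_t$. The definition of $\widehat g_t$ gives $\mathbb E_t[\widehat g_t]=g_t$ and $\|\widehat g_t\|_1\le2H^2$. Put $h=\eta_t\widehat g_t$ and $\varepsilon=2H^2\eta_t$. By (2),

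$$
\|h\|_1\le\varepsilon=\frac{\|g_t\|_2}{2CH^2}\le\frac1{4C}\le\frac1{20}.
$$

By the mean value theorem, each factor $\lambda_s(e^{h(s,a)}-1)$ in (3) equals $h(s,a)e^{\xi}$ for some $|\xi|\le2\varepsilon$. Moreover $|e^\xi-1|\le2\varepsilon e^{1/10}\le\frac52\varepsilon$. Therefore

$$
J(\pi_{t+1/2})-J(\pi_t)\ge\langle g_t,h\rangle-\tfrac52\varepsilon^2\|g_t\|_\infty\ge\langle g_t,h\rangle-2CH^4\eta_t^2\|g_t\|_2 .
$$

Take the conditional expectation and substitute $\eta_t$. Then apply (7), noting that $\nu_t\le HK$ because $d^{\pi_t}\ge\rho$:

$$
\mathbb E_t[J(\pi_{t+1/2})]-J(\pi_t)\ge\frac{\|g_t\|_2^3}{8CH^4}\ge\frac{(\kappa_t\delta_t)^3}{8CH^7K^3S\sqrt S}.
$$

Each $\kappa_t$ takes finitely many values, all positive, so $c_T>0$. Hölder's inequality gives

$$
\mathbb E[\delta_t]\le\big(\mathbb E[(\kappa_t\delta_t)^3]\big)^{1/3}\big(\mathbb E[\kappa_t^{-3/2}]\big)^{2/3}.
$$

Combining these bounds with the projection bias, for $t<T$ we obtain

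$$
\frac{c_T\,(\mathbb E[\delta_t])^3}{8CH^7K^3S\sqrt S}\le\mathbb E[\delta_t]-\mathbb E[\delta_{t+1}]+\mathbb E[b_t].
$$

Summing over $t$ proves (8). $\square$

## B The Stochastic Constant Cannot Be Uniform in General

**Proposition B.1.** *For every $\gamma\in(0,1)$ there is an instance with the following property. For every $C\ge5$, the iterates in Theorem 4.3 satisfy $\delta_t\ge1/4$ for all $t$, and they admit bias bounds with $\sum_{t<T}\mathbb E[b_t]=o(T)$. Hence (8) fails for large $T$ if $c_T$ is replaced by any fixed $c>0$.*

*Proof.* Take $\mathcal S=\{1,2,3\}$, $\mathcal A=\{1,2\}$, $\rho=(\frac12,\frac14,\frac14)$ and $r(s,a)=\mathbf 1\{s=a\}$. Let every transition lead to state $3$. Then $Q^p=r$ for every policy, and

$$
J(p)=\tfrac12\,p(1|1)+\tfrac14\,p(2|2),\qquad J^*=\tfrac34 .
$$

Use a single feature, equal to $1$ at the pairs $(1,1)$ and $(2,1)$ and to $0$ elsewhere. Write $\pi_t=\Phi\theta_t$ and start from $\theta_0=0$. States $1$ and $2$ both play action $1$ with probability $\sigma_t=e^{\theta_t}/(1+e^{\theta_t})$. Hence $J(\pi_t)\le1/2$ and $\delta_t\ge1/4$.

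Let $v_t=\sigma_t(1-\sigma_t)\le e^{-|\theta_t|}$. The rows of $g_t$ are $\frac{v_t}{2}(1,-1)$, $\frac{v_t}{4}(-1,1)$ and $(0,0)$, so $\eta_t=kv_t$ for a constant $k\in(0,1)$. The projected update is

$$
\theta_{t+1}=\theta_t+\frac{\eta_t}{2}\big[\widehat g_t(1,1)+\widehat g_t(2,1)\big],
$$

and consequently

$$
\mathbb E_t[\theta_{t+1}-\theta_t]=\frac{k\,v_t^2}{8},\qquad |\theta_{t+1}-\theta_t|\le e^{-|\theta_t|}.
$$

Since $e^y\le1+2y$ on $[0,1]$, the second relation gives $e^{|\theta_{t+1}|}\le e^{|\theta_t|}+2$, and so $|\theta_T|\le\log(1+2T)$. The first relation then gives $\sum_{t<T}\mathbb E[v_t^2]\le\frac8k\log(1+2T)$. By the Cauchy–Schwarz inequality, $\sum_{t<T}\mathbb E[v_t]=\mathcal O(\sqrt{T\log T})$.

Finally, $\pi_t$ lies in the span of the feature, so

$$
\|\pi_{t+1}-\pi_{t+1/2}\|_2\le\|\pi_t-\pi_{t+1/2}\|_2\le2H^2kv_t .
$$

The displayed formula for $J$ is Lipschitz in the logits. We may therefore take $b_t$ to be a fixed multiple of $v_t$, which gives $\sum_{t<T}\mathbb E[b_t]=o(T)$. $\square$
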